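\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{cor}{Corollary}
\newcommand{\ms}{\mathcal{S}}
\newcommand{\ma}{\mathcal{A}}
\newcommand{\mo}{\mathcal{O}}
\newcommand{\mx}{\mathcal{X}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\D}{\mathbb{D}}
\newcommand{\step}[1]{\medskip\noindent\emph{#1}}

\title{\bf Minimax Error Bounds for Simulation-Based Anderson Acceleration
in Partially Observable Markov Decision Processes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper studies how accurately the fast informed bound (FIB) of a partially
observable Markov decision process can be computed from a simulator. Ermis, Park
and Yang bounded the limit inferior of the residual of Anderson-accelerated FIB
by $\frac{1+\gamma}{1-\gamma}$ times the simulation error. We show that, when
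samples are retained, the factor is $1$ and the whole sequence converges. With
$n$ samples per state-action pair, the residual is at most $2H\sqrt{d/n}$ and the
solution error is at most $2H^{3/2}\sqrt{d/n}$ with probability $1-\delta$, where
$H=1/(1-\gamma)$ and $d=|\mo|\log|\ma|+\log(5|\ms||\ma|/\delta)$. Given enough
states and polylogarithmically many actions in $|\mo|$, both rates are optimal up
to universal constants, even among algorithms that sample adaptively. With a
bounded number of actions and many observations, the optimal residual is smaller
by a factor of order $\sqrt{\log|\mo|}$, and a bias-corrected algorithm attains it.
\end{abstract}

\section{Introduction}

Partially observable Markov decision processes (POMDPs) are often specified by a
simulator rather than by tables of probabilities. A planner then incurs a
statistical error, and one needs to know how many simulator calls will make this
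error small.

The fast informed bound (FIB)~\cite{hauskrecht} approximates the value function
by the fixed point $\alpha^\star$ of a $\gamma$-contraction $F$. Ermis, Park and
Yang~\cite{ermis} compute it with safeguarded Anderson acceleration
(AA)~\cite{anderson,fu}. Their main theorem concerns the simulation-based version
of this algorithm, AA-FIB. If every simulated evaluation of $F$ has error at most
$\varepsilon_{\rm sim}$, then the residual $G(\alpha):=\alpha-F\alpha$ satisfies
\begin{equation}\label{eq:old}
\liminf_{k\to\infty}\|G(\alpha^k)\|_\infty
\le\frac{1+\gamma}{1-\gamma}\,\varepsilon_{\rm sim}.
\end{equation}
Park, Shin and Yang~\cite{park} treat entropy-regularized operators and also
bound the solution error, again in terms of $\varepsilon_{\rm sim}$ and $\gamma$.
The bound~\eqref{eq:old} controls only a subsequence, amplifies the error by a
factor of order $H:=1/(1-\gamma)$, and does not involve the sample size.

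For fully observable problems, the sample complexity is cubic in
$H$~\cite{azar,agarwal}, and Zurek and Chen~\cite{zurek} recently gave a sharp
analysis of empirical planning by bracketing Bellman residuals. The FIB equation
is a Bellman equation whose actions are the $|\ma|^{|\mo|}$ maps from observations
to actions, and our upper bounds use ideas from this literature. Its lower bounds
do not determine the dependence on $|\mo|$, because all these maps share the same
samples. A single FIB update is instead a Bayes risk. For binary classification
on a large alphabet, the empirical Bayes risk can be improved by a logarithmic
factor~\cite{valiant,jiao}. It is therefore unclear whether any method based on
the empirical FIB operator can be optimal. Access to hidden states during
learning is also studied in~\cite{lee}, where the target is a policy.

The goal of this paper is to replace~\eqref{eq:old} by optimal bounds. We have
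three main results. First, if AA-FIB retains its samples, then the factor
in~\eqref{eq:old} becomes $1$ and the bound holds at every iterate up to $O(1/k)$.
The residual and the solution error then have explicit rates in the sample size
(Theorem~\ref{thm:upper}). Second, no algorithm improves either rate by more than
a universal constant when $|\ma|\ge\log^4(2|\mo|)$ and $|\ms|\ge4|\mo||\ma|$
(Theorem~\ref{thm:lower}). The logarithmic gain known for two classes thus
disappears with only polylogarithmically many actions. Third, for a bounded
number of actions and many observations, we carry this gain through the
fixed-point problem at no cost in $H$ and obtain the optimal residual
(Theorem~\ref{thm:few}). To our knowledge, these are the first minimax rates for
FIB. They concern errors produced by sampling, whereas~\eqref{eq:old} allows
arbitrary bounded errors.

\section{Background}

\subsection{Partially Observable Markov Decision Processes}

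Consider a finite POMDP $(\ms,\ma,\mo,T,\Omega,r,\gamma)$ with $|\ma|,|\mo|\ge2$
and rewards normalized to $[0,1]$. Let $\mx:=\ms\times\ma$. As in~\cite{ermis},
a simulator call at $x=(s,a)$ returns an independent triple $(R,s',o)$. The pair
$(s',o)$ has probability $T^{s,a}_{s'}\Omega^{s',a}_o$, and $R\in[0,1]$ has mean
$r(x)$. We write $\E_x$ for the expectation over one such triple.

Throughout, $\|\cdot\|$ is the maximum norm, and inequalities and scalar
functions act on vectors componentwise. The letters $c,C$ denote positive
universal constants that may change between occurrences. For $\delta\in(0,1)$, let
\[
d:=|\mo|\log|\ma|+\log\frac{5|\ms||\ma|}{\delta},\qquad L:=\log(2|\mo|).
\]

\subsection{Fast Informed Bound Method}

Let $\Pi$ be the set of maps $\pi:\mo\to\ma$. For $\alpha\in\mathbb R^{\mx}$ and
$x=(s,a)$, the FIB operator is
\begin{equation}\label{eq:F}
(F\alpha)(x):=r(x)+\gamma\sum_o\max_{b\in\ma}\sum_{s'}
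T^{s,a}_{s'}\Omega^{s',a}_o\alpha(s',b)
=\max_{\pi\in\Pi}\E_x[R+\gamma\alpha(s',\pi(o))].
\end{equation}
It is monotone, satisfies $F(\alpha+v)=F\alpha+\gamma v$ for scalars $v$, and
maps $[0,H]^{\mx}$ into itself. Hence it is a $\gamma$-contraction, and
$\alpha^\star\in[0,H]^{\mx}$. Note that $|\mx||\Pi|e^{-d}=\delta/5$.

\subsection{Anderson Acceleration}

We recall the algorithm of~\cite{ermis}. Let $f^k$ be the available evaluation of
$F\alpha^k$, and let $g^k:=\alpha^k-f^k$. The algorithm starts from
$\alpha^0\in[0,H]^{\mx}$ and $\alpha^1:=f^0$. A fixed-point iteration (FPI) step
sets $\alpha^{k+1}:=f^k$. An AA step sets $\alpha^{k+1}:=f^k-(S_k-Y_k)\xi^k$,
where $\xi^k$ minimizes
\begin{equation}\label{eq:ls}
\|g^k-Y_k\xi\|_2^2+\eta(\|S_k\|_F^2+\|Y_k\|_F^2)\|\xi\|_2^2 .
\end{equation}
The columns of $S_k$ and $Y_k$ are the latest $\min\{k,M_{\max}\}$ differences
$\alpha^{j+1}-\alpha^j$ and $g^{j+1}-g^j$, respectively. The safeguard tests whether
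\[
\|g^k\|\le D\|g^0\|(i+1)^{-(1+\phi)},
\]
where $i$ is the number of tests passed so far. A passed test is followed by
$N_s$ AA steps and a failed test by one FPI step. The test is then
repeated.\footnote{This follows the verbal description in~\cite{ermis}. The
pseudocode there does not reset its flag after a failed test.}
The parameters $\eta,D,\phi>0$ and $M_{\max},N_s\ge1$ are arbitrary.

\section{AA-FIB with Retained Samples}

\subsection{Simulation Method}

Let $\hat\E_x$ be the average over the first $n$ samples at $x$, and define
$\hat F_n$ by substituting $\hat\E_x$ for $\E_x$ in~\eqref{eq:F}. This is the
simulation-based operator of~\cite{ermis} with sample size $n$. It has all the
properties listed for $F$, and we denote its fixed point by $\hat\alpha_n$.

Each iteration draws $J\ge1$ samples per pair and adds them to those already
drawn, until a budget $\bar n\le\infty$ is reached. That is,
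\[
n_k:=\min\{(k+1)J,\bar n\},\qquad f^k:=\hat F_{n_k}\alpha^k,\qquad
e^k:=f^k-F\alpha^k .
\]
Only counts and reward totals need to be stored. The choice $\bar n=J$ runs
AA-FIB on one fixed batch.

\subsection{Error Bound and Convergence}

\begin{theorem}\label{thm:upper}
There is a constant $C_0$, depending only on $|\mx|,\gamma,\eta,D,\phi,N_s$, such
that the following statements hold.
\begin{itemize}
\item[(a)] For every realization of the samples and every $k\ge1$,
\[
\|G(\alpha^k)\|\le\|e^k\|+C_0/k,\qquad \|\alpha^k-\hat\alpha_{n_k}\|\le C_0/k .
\]
\item[(b)] For every $n\ge1$, with probability at least $1-\delta$,
\[
\|G(\hat\alpha_n)\|\le2H\sqrt{d/n},\qquad
\|\hat\alpha_n-\alpha^\star\|\le2H^{3/2}\sqrt{d/n}.
\]
\end{itemize}
In particular, each $\alpha^k$ satisfies (b) with $n=n_k$ and an additional term
$2C_0/k$.
\end{theorem}

\begin{proof}
\emph{Step 1: the iteration.}
We show that $\varrho_k:=\|g^k\|=O(1/k)$. Constants in this step may depend on
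the listed parameters. As in~\cite{fu}, the regularization bounds the AA step.
Comparing $\xi^k$ with $0$ in~\eqref{eq:ls} gives
$\|(S_k-Y_k)\xi^k\|\le\kappa\varrho_k$, where $\kappa:=\sqrt{2|\mx|/\eta}$. Thus
$\varrho':=\|\alpha^{k+1}-\hat F_{n_k}\alpha^{k+1}\|$ is at most
$(1+2\kappa)\varrho_k$ after an AA step, and at most $\gamma\varrho_k$ after an
FPI step.

Since $\|\alpha^{k+1}-\hat\alpha_{n_k}\|\le H\varrho'$, the values
$R+\gamma\alpha^{k+1}(\cdot)$ lie in an interval of length $H(1+2\varrho')$.
The empirical distributions at iterations $k$ and $k+1$ differ by at most
$1/(k+2)$ in total variation. Therefore,
\[
\varrho_{k+1}\le\varrho'+\frac{H(1+2\varrho')}{k+2}.
\]
It follows that $\varrho_{k+1}=O(\varrho_k+1/(k+2))$ at every step. At FPI steps
with $k\ge4H^2$, we have $\varrho_{k+1}\le\bar\gamma\varrho_k+H/k$, where
$\bar\gamma:=(1+\gamma)/2$. Also $\varrho_0\le H$, and $\varrho_k\le DH$ at every
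passed test. Hence $\varrho_k=O(1)$.

Fix a large $k$ and let $w:=\lceil\log k/\log(1/\bar\gamma)\rceil$. After any $w$
consecutive FPI steps within $[k/2,k]$, we have $\varrho\le C'/k$ for a constant
$C'$. We are therefore done unless the last passed test before $k$ occurs at a
time $j\ge k-w-N_s$. Suppose that its threshold exceeds $C'/k$. Then so do all
earlier thresholds, and $[k/2,j]$ contains no $w+1$ consecutive FPI steps. This
interval must then contain at least a constant times $k/\log k$ passed tests. The
threshold at $j$ is thus $O((k/\log k)^{-(1+\phi)})=o(1/k)$, a contradiction.
Hence $\varrho_j\le C'/k$. At most $N_s$ AA steps follow before time $k$, so
$\varrho_k=O(1/k)$.

Part (a) follows from $G(\alpha^k)=g^k+e^k$ and
$\|\alpha^k-\hat\alpha_{n_k}\|\le H\varrho_k$.

\step{Step 2: the solution error.}
We use a pointwise form of the total-variance argument of~\cite{azar}. For
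$0<\lambda\le1/(2H)$, define
\[
\psi^+(v):=v+\lambda(H^2-v^2),\qquad \psi^-(v):=H-\psi^+(H-v).
\]
Both functions map $[0,H]$ into itself, with $\psi^-(v)\le v\le\psi^+(v)$ and
$|\psi^\pm(v)-v|\le\lambda H^2$. Let $R\in[0,1]$, $v,w\in[0,H]$ and
$Z:=R+\gamma w-v$. Then
\begin{equation}\label{eq:barrier}
\pm[R+\gamma\psi^\pm(w)-\psi^\pm(v)]\le\pm c^\pm Z-\lambda Z^2,
\end{equation}
where $c^+:=1-2\lambda v$ and $c^-:=1-2\lambda(H-v)$ lie in $[0,1]$. Indeed, for
the upper sign the left side equals $Z-\lambda(H+\gamma w^2-v^2)$, and convexity
gives
\[
(v+Z)^2=((1-\gamma)HR+\gamma w)^2\le H+\gamma w^2 .
\]
For the lower sign, replace $(R,v,w)$ by $(1-R,H-v,H-w)$.

The bound on the solution error is trivial if $n<4Hd$. Otherwise, take
$\lambda:=\sqrt{d/(nH)}$ and
$Z:=R+\gamma\alpha^\star(s',\pi(o))-\alpha^\star(x)$. We have $\E_xZ\le0$ for all
$\pi$, with equality for some $\pi_x$. Since $e^{y-y^2}\le1+y$ for $|y|\le1/2$,
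\[
\E_x\exp\big(\lambda(\pm c^\pm Z-\lambda Z^2)\big)\le1\pm\lambda c^\pm\E_xZ\le1 .
\]
Here $\pi$ is arbitrary for the upper sign, and $\pi=\pi_x$ for the lower sign.
By Markov's inequality and a union bound,
$\hat\E_x[\pm c^\pm Z-\lambda Z^2]\le d/(\lambda n)$ in all these cases, except
with probability $2\delta/5$. By~\eqref{eq:barrier},
\[
\hat F_n\psi^+(\alpha^\star)\le\psi^+(\alpha^\star)+\frac d{\lambda n},\qquad
\hat F_n\psi^-(\alpha^\star)\ge\psi^-(\alpha^\star)-\frac d{\lambda n}.
\]
Iterating the monotone operator $\hat F_n$ gives
$\|\hat\alpha_n-\alpha^\star\|\le\lambda H^2+Hd/(\lambda n)=2H^{3/2}\sqrt{d/n}$.

\step{Step 3: the residual.}
We adapt the absorbing-state construction of~\cite{agarwal}. Fix $x$ and $\pi$.
For $u\in[0,H]$, replace component $x$ of $\hat F_n$ by the constant $u$, and let
$\beta_u\in[0,H]^{\mx}$ be the resulting fixed point. The family $(\beta_u)$
depends only on the samples at the other pairs, on which we condition. We have
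$\hat\alpha_n=\beta_{\hat\alpha_n(x)}$, and monotonicity gives
$0\le\beta_{u'}-\beta_u\le u'-u$ for $u\le u'$. Thus
\[
Z_u:=R+\gamma\beta_u(s',\pi(o))-u
\]
is Lipschitz in $u$, with derivative $Z_u'\in[-1,0]$ almost everywhere.

Write $\D_x:=\hat\E_x-\E_x$, and let $I=[u_0,u_0+h]\subseteq[0,H]$. The supremum
of $|\D_x(Z_u-Z_{u_0})|$ over $I$ is at most $\int_I|\D_xZ'_u|\,du$, so its mean
is at most $h/(2\sqrt n)$. Changing one sample changes it by at most $h/n$. By
McDiarmid's inequality, except with probability $e^{-t}$,
\begin{equation}\label{eq:loo}
\sup_{u\in I}|\D_x(Z_u-Z_{u_0})|\le\frac h{2\sqrt n}+h\sqrt{\frac t{2n}} .
\end{equation}
Take $I=[0,H]$ and $t=d$. Hoeffding's inequality gives
$|\D_xZ_0|\le H\sqrt{d/(2n)}$ except with probability $2e^{-d}$. Hence, except
with probability $3\delta/5$, every $x$ satisfies
\[
|G(\hat\alpha_n)(x)|=|(\hat F_n\hat\alpha_n-F\hat\alpha_n)(x)|
\le\max_\pi\sup_u|\D_xZ_u|\le\frac{H(1/2+\sqrt{2d})}{\sqrt n}
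\le2H\sqrt{\frac dn}.\qedhere
\]
\end{proof}

Substituting an error of order $H\sqrt{d/n}$ into~\eqref{eq:old} gives a residual
of order $H^2\sqrt{d/n}$. Relative to this, Theorem~\ref{thm:upper} saves a factor
of order $H^2$ in the sample size. It also yields convergence.

\begin{cor}
If $\|e^k\|\le\varepsilon_{\rm sim}$ for all $k$, then
$\limsup_k\|G(\alpha^k)\|\le\varepsilon_{\rm sim}$. If $\bar n<\infty$, then
$\alpha^k\to\hat\alpha_{\bar n}$. If $\bar n=\infty$, then
$\alpha^k\to\alpha^\star$ almost surely, even for $J=1$.
\end{cor}
\begin{proof}
The first two claims follow from (a). For the third, use also (b) with
$\delta=(n+1)^{-2}$ and the Borel--Cantelli lemma.
\end{proof}

\section{Optimality of the Error Bound}

\subsection{Lower Bound}

We now allow any algorithm. It may be randomized, choose its calls adaptively,
and share information between pairs.

\begin{theorem}\label{thm:lower}
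Let $\gamma\ge1/2$, $\delta\le1/20$ and $|\ms|\ge4|\mo||\ma|$. Define
\[
d_\star:=\begin{cases}
d&\text{if }|\ma|\ge L^4,\\
|\mo|/L+\log(|\ms|/\delta)&\text{otherwise.}
\end{cases}
\]
Consider an algorithm that makes at most $n|\ms||\ma|$ calls and returns $\alpha$.
\begin{itemize}
\item[(a)] If $n\ge CH^2L^4d$, then on some POMDP of the given sizes,
$\|G(\alpha)\|>cH\sqrt{d_\star/n}$ with probability greater than $\delta$.
\item[(b)] If $n\ge CHL^4d$, then on some POMDP of the given sizes,
$\|\alpha-\alpha^\star\|>cH^{3/2}\sqrt{d_\star/n}$ with probability greater than
$\delta$.
\end{itemize}
\end{theorem}

For $|\ma|\ge L^4$, the conditions on $n$ are necessary up to a factor $O(L^4)$,
because $\alpha=0$ has residual at most $1$ and error at most $H$.

The proof uses moment matching~\cite{lepski,cai,wu}, through the following duality.
Suppose that a continuous function $f$ on a compact set $I\subset\mathbb R$ has
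uniform distance $E$ from the polynomials of degree at most $\ell$. Then there
are two distributions on $I$ with the same first $\ell$ moments under which the
means of $f$ differ by $2E$. We need two known cases:
\begin{itemize}
\item[(P1)] For $f(u)=|u|$ on $[-1,1]$, $E\ge c/\ell$ (Bernstein; see~\cite{cai}).
\item[(P2)] For $f(u)=\mathbf 1_{\{u\ge1\}}$ on $\{0,\dots,B\}$ with $B>6\ell^2$,
$E\ge1/3$ (Nisan and Szegedy~\cite{nisan}).
\end{itemize}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Put $\rho:=1$ for (a) and $\rho:=1/H$ for (b). In both cases, $\rho n\ge CL^4d$.

\step{Step 1: a family of POMDPs.}
Let $K:=|\mo|-1$, and let $m\in[2,|\ma|]$ be a power of two. Choose
$W\in\{\pm1\}^{m\times m}$ with $W^\top W=mI$. There are three kinds of states.
\begin{itemize}
\item Two absorbing states $+$ and $-$. The reward is $1$ at $+$ and $0$ at every
other state.
\item States $(o,j,\sigma)\in\{1,\dots,K\}\times\{1,\dots,m\}\times\{\pm1\}$.
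Action $b\le m$ leads to the absorbing state with the sign of $\sigma W_{jb}$.
The remaining actions copy action $1$.
\item The other $M\ge|\ms|/2$ states, called sources.
\end{itemize}
State $(o,j,\sigma)$ emits observation $o$, and all other states emit $0$. Each
source pair $(s,a)$ has a table $\Theta^{s,a}=(\theta_1,\dots,\theta_K)$, whose
rows $\theta_o\in\mathbb R^m$ satisfy $\|\theta_o\|_1\le1$. Under this pair, the
state remains $s$ with probability $1-\rho$. Otherwise it is drawn from
\[
q_\Theta(o,j,\sigma):=\frac{1+\sigma(W\theta_o)_j}{2Km}.
\]
Note that $\sum_{j,\sigma}q_\Theta(o,j,\sigma)\sigma W_{jb}=\theta_{o,b}/K$. Define
\[
\Phi(\Theta):=\frac1K\sum_o\max_b\theta_{o,b},\qquad
\Phi_s:=\max_a\Phi(\Theta^{s,a}).
\]

\step{Step 2: reduction to estimating $\Phi_s$.}
Solving~\eqref{eq:F} gives
\[
\max_a\alpha^\star(s,a)=\frac{\gamma^2\rho H}{2(1-\gamma+\gamma\rho)}(1+\Phi_s).
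\]
For $\rho=1/H$, the coefficient is at least $H/12$. An output with solution error
at most $\epsilon$ therefore determines every $\Phi_s$ within $12\epsilon/H$.

For $\rho=1$, suppose that $\|G(\alpha)\|\le\epsilon\le1/4$, and let
$v_\pm:=\max_a\alpha(\pm,a)$. The residuals at the absorbing states give
$|v_+-H|\le H\epsilon$ and $|v_-|\le H\epsilon$, so $v_+-v_-\ge H/2$. The other
residuals give
\[
\Big|\max_a\alpha(s,a)-\gamma^2\Big(v_-+(v_+-v_-)\frac{1+\Phi_s}2\Big)\Big|
\le2\epsilon .
\]
Hence $\alpha$ determines every $\Phi_s$ within $32\epsilon/H$. The accuracy in
(a) is at most $1/4$ by the condition on $n$.

It remains to show that no algorithm estimates all $\Phi_s$ within
$c\sqrt{d_\star/(\rho n)}$ with probability $1-\delta$ on every instance.
It suffices to show this with $d_\star$ replaced by each of
\[
\text{(i) }\log(|\ms|/\delta),\qquad\text{(ii) }K/L,\qquad
\text{(iii) }K\log|\ma|\ \text{ when }|\ma|\ge L^4 .
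\]
Since $|\ms|\ge|\ma|$, case (i) covers bounded $K$. We may thus assume in (ii) and
(iii) that $K$ exceeds a large universal constant.

Let $t:=16n$, and let $N_{s,a}$ count the calls at $(s,a)$. In every run, at most
one eighth of the source pairs have $N_{s,a}>t$. An event concerning the output,
intersected with $\{N_{s,a}\le t\}$, depends on the samples at $(s,a)$ only
through the first $t$ of them.

\step{Step 3: case (i).}
This is a standard change of measure. Let
$\omega^2:=\log(|\ms|/\delta)/(4\rho t)\le1/4$. Give the sources independent
labels $z_s$, equal to $0$ with probability $1/2$ and otherwise uniform in
$\ma=\{1,\dots,|\ma|\}$. All rows of $\Theta^{s,a}$ equal $(\omega,0,\dots,0)$ if
$z_s=a$, and are zero otherwise. The Kullback--Leibler divergence of one call
under the zero table from one call under the other table is
$-\frac\rho2\log(1-\omega^2)\le\rho\omega^2$.

An algorithm with accuracy $\omega/3$ recovers $\{s:z_s\ne0\}$ with probability
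at least $1-\delta$. Let $E_{s,a}$ be the event that it outputs
$\{\tilde s\ne s:z_{\tilde s}\ne0\}$ and $N_{s,a}\le t$. Let $p$ and $q$ be the
averages over source pairs of $\Pr(E_{s,a}\mid z_s=0)$ and
$\Pr(E_{s,a}\mid z_s=a)$. Then $p\ge1-\delta-2/8\ge0.7$. The events
$E_{s,a}\cap\{z_s=a\}$ are disjoint failures, so $q\le2\delta/M$. Data processing
and convexity of the divergence yield
\[
\rho t\omega^2\ge p\log(1/q)-\log2\ge0.7\log\frac{|\ms|}{4\delta}-\log2
\ge\frac13\log\frac{|\ms|}\delta,
\]
where we used $|\ms|/\delta\ge320$. This contradicts the choice of $\omega$.

\step{Step 4: two priors for a row.}
Let $\mu:=2\rho t/K$, so that $\mu\ge CL^4\log|\ma|$. Let $Q_\theta$ be the law of
independent Poisson counts indexed by $(j,\sigma)$, with means
$\mu(1+\sigma(W\theta)_j)/(2m)$. The Poisson generating function and
$W^\top W=mI$ give
\[
\int\frac{dQ_\theta}{dQ_0}\frac{dQ_{\theta'}}{dQ_0}\,dQ_0
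=e^{\mu\langle\theta,\theta'\rangle}.
\]
For priors $\Lambda_0,\Lambda_1$ on $\theta$, let $V$ be the total variation
distance between the two mixtures of $Q_\theta$. By the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:gram}
4V^2\le\iint e^{\mu\langle\theta,\theta'\rangle}\,
d(\Lambda_1-\Lambda_0)(\theta)\,d(\Lambda_1-\Lambda_0)(\theta').
\end{equation}
Set $\ell:=\lceil2L\rceil$. In each construction below, $\omega$ denotes the
amount by which the mean of $\max_b\theta_b$ under $\Lambda_1$ exceeds its mean
under $\Lambda_0$.

For (ii), take $m=2$ and $\theta=\Delta(U,-U)$, where $2\mu\Delta^2=\ell/e^3$ and
$U$ follows one of the two distributions given by (P1). Then
$\|\theta\|_1\le2\Delta\le1$ and $\omega\ge c\Delta/\ell\ge c/\sqrt{\mu L}$.
When the exponential in~\eqref{eq:gram} is expanded, the terms of degree at most
$\ell$ vanish. Hence
\begin{equation}\label{eq:tail}
V^2\le\sum_{k>\ell}\frac{(\ell/e^3)^k}{k!}\le\sum_{k>\ell}e^{-2k}\le K^{-4}.
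\end{equation}

For (iii), take $m>|\ma|/2$ and $B:=7\ell^2$. We have $B\le m$ because $K$ is
large. Draw $U\in\{0,\dots,B\}$ from one of the two distributions given by (P2).
Let $\theta$ equal $\Delta$ on a uniformly random set of $U$ coordinates and $0$
elsewhere, where
\[
\mu\Delta^2=\log(1+w),\qquad w:=\frac{m\ell}{e^3B^2}.
\]
Since $|\ma|\ge L^4$, we have $c|\ma|^{1/4}\le w\le|\ma|$. Consequently,
$\|\theta\|_1\le B\Delta\le1$ and
$\omega\ge2\Delta/3\ge c\sqrt{\log|\ma|/\mu}$. The quantity
$e^{\mu\langle\theta,\theta'\rangle}$ is the sum of $w^{|I|}$ over all sets $I$
contained in both supports. Its mean given $U$ and $U'$ is therefore
\[
\sum_{k=0}^{B}w^k\binom Uk\binom{U'}k\Big/\binom mk .
\]
Since $\binom Uk$ is a polynomial of degree $k$ in $U$, the terms with $k\le\ell$
vanish in~\eqref{eq:gram}. Each remaining term contributes at most
$w^k\binom Bk^2/\binom mk\le(wB^2/m)^k/k!$. Thus~\eqref{eq:tail} holds again.

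\step{Step 5: cases (ii) and (iii).}
Let $\bar\Phi$ be the mean of $\max_b\theta_b$ under $\Lambda_0$. Define
$\mathcal P_0$ as $\Lambda_0^{\otimes K}$ conditioned on
$\Phi\le\bar\Phi+\omega/3$, and $\mathcal P_1$ as $\Lambda_1^{\otimes K}$
conditioned on $\Phi\ge\bar\Phi+2\omega/3$. Before conditioning,
$\operatorname{Var}\Phi\le\Delta^2/K$. Since $\omega\ge c\Delta/L$, each
conditioning removes probability at most $CL^2/K$.

The first $t$ calls at a source pair contain a binomial$(t,\rho)$ number of draws
from $q_\Theta$. They can be simulated from a Poisson$(2\rho t)$ number of draws
unless the latter number is smaller. By Chebyshev's inequality, this has
probability at most $3/(\rho t)$. The counts of the Poisson sample are sufficient
and have law $\bigotimes_oQ_{\theta_o}$. The laws of the first $t$ calls under
$\mathcal P_0$ and $\mathcal P_1$ therefore have total variation distance at most
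\[
KV+CL^2/K+6/(\rho t)\le1/10 .
\]

Draw all tables independently from $\mathcal P_0$, and choose a source pair with
$\Pr(N_{s,a}>t)\le1/8$. Suppose that the estimate $\hat\Phi_s$ has accuracy
$\omega/7$ with probability $1-\delta$ on every instance. Then the event
$\{\hat\Phi_s\le\bar\Phi+\omega/2,\ N_{s,a}\le t\}$ has probability at least
$7/8-\delta$. If the single table $\Theta^{s,a}$ is drawn from $\mathcal P_1$
instead, its probability is at most $\delta$. The difference exceeds $1/10$, a
contradiction. Since $\mu=32\rho n/K$, the bounds on $\omega$ in Step 4 give (ii)
and (iii).
\end{proof}

\subsection{Bias Correction for Few Actions}

The two cases of $d_\star$ reflect a real change in the optimal rate. To show
this, we refine $\hat\alpha_n$ using an estimate of $F$ with smaller bias. The
estimate follows the principle of estimating a smooth approximation without
bias~\cite{lepski,cai,jiao}. Our approximation is band-limited; see~\cite{zhou}
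for a related device in Gaussian models.

In this subsection, $K:=|\mo|$, $m:=|\ma|$ and $h(z):=\max_bz_b$ for
$z\in\mathbb R^m$. For a large universal constant $C_1$, set
\[
\epsilon:=C_1H\sqrt{\frac{m^3K}{nL}},\qquad\lambda:=\frac{L\epsilon}{H^2}.
\]
If $K$ is below a suitable universal constant, the algorithm returns
$\hat\alpha_n$. Otherwise, it has three stages.

\step{Stage 1.}
Make $n$ calls per pair and set $\alpha^\pm:=\psi^\pm(\hat\alpha_n)$. At each
pair $x$, let $q_o$ be the empirical frequency of $o$ plus $1/K$. Define
\[
\tau_o:=\sqrt{L/(16nq_o)},\qquad h_o(z):=\E\,h(z+m\zeta/\tau_o),
\]
where the coordinates of $\zeta$ are independent with density proportional to
$(\sin(u/4)/u)^4$.

\step{Stage 2.}
At each $x$, make a Poisson$(n)$ number of new calls, and abort if this number
exceeds $2n$. Given $\alpha\in[0,H]^{\mx}$, associate with sample $j$ the vector
$X_j:=H^{-1}(R_j+\gamma\alpha(s_j',b))_{b\in\ma}\in[0,1]^m$. Let $J_o$ index the
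samples with observation $o$, and let $\partial_X$ denote the derivative in
direction $X$. Define
\[
U_o:=\sum_{I\subseteq J_o}\Big(\prod_{j\in I}\partial_{X_j}\Big)h_o(0),\qquad
V_o:=h\Big(\sum_{j\in J_o}X_j\Big),\qquad
y_x(\alpha):=\frac Hn\sum_o\big(V_o+[U_o-V_o]_o\big).
\]
Here $[\cdot]_o$ is the projection onto
$[-K^{1/4}\sqrt{nq_o},K^{1/4}\sqrt{nq_o}]$.

\step{Stage 3.}
Start from $\alpha:=\alpha^-$. In each round, simultaneously add $\epsilon$ to
every component $x$ such that
\[
y_x(\alpha)>\alpha(x)+3\epsilon\quad\text{and}\quad
\alpha(x)+\epsilon\le\alpha^+(x).
\]
Return $\alpha$ when no component moves. All rounds use the same samples.

\begin{theorem}\label{thm:few}
Suppose that $|\ma|^3\le L$, $\log(|\ms||\ma|/\delta)\le|\mo|^{1/4}$ and
$n\ge C|\mo|^{5/4}$. For every $\gamma\in(0,1)$, the algorithm makes at most $3n$
calls per pair and, with probability at least $1-\delta$, returns $\alpha$ with
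\[
\|G(\alpha)\|\le CH\sqrt{\frac{|\ma|^3|\mo|}{n\log(2|\mo|)}} .
\]
\end{theorem}

\begin{proof}
If $K$ is bounded, then so is $d$, and Theorem~\ref{thm:upper} applies. Assume
that $K$ is large in terms of $C_1$. Then $L\epsilon\le H/2$, so
$\lambda\le1/(2H)$. Let $p_o$ be the probability of observation $o$ at $x$. By
Chernoff bounds, $p_o\le2q_o$ for all $x,o$ and the algorithm does not abort,
except with probability $|\mx|(Ke^{-n/(4K)}+e^{-n/3})\le\delta/2$. We may
therefore analyze Stage 2 without the abort rule and add this failure
probability at the end.

\step{Step 1: a narrow bracket.}
By construction, $0\le\alpha^+-\alpha^-\le2L\epsilon$. We claim that, except with
probability $\delta/4$,
\begin{equation}\label{eq:bracket}
F\alpha^+\le\alpha^++\epsilon,\qquad F\alpha^-\ge\alpha^--\epsilon .
\end{equation}
Use $Z_u$ and $\D_x$ from the proof of Theorem~\ref{thm:upper}, and let
$t:=d+\log(4K)\le CmK$. Divide $[0,H]$ into $K$ equal intervals. At a left
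endpoint $u_0$, apply $e^y\le1+y+y^2$ to $y=\pm\lambda Z_{u_0}/2$. Markov's
inequality then gives, except with probability $2e^{-t}$,
\[
|\D_xZ_{u_0}|\le\frac\lambda2\E_xZ_{u_0}^2+\frac{2t}{\lambda n}.
\]
Within the interval, we have~\eqref{eq:loo} and $Z_{u_0}^2\le2Z_u^2+2H^2/K^2$.
Thus, except with probability $3|\mx||\Pi|Ke^{-t}\le\delta/4$, all $x,\pi,u$
satisfy
\[
|\D_xZ_u|-\lambda\E_xZ_u^2
\le\frac{\lambda H^2}{K^2}+\frac{2t}{\lambda n}+\frac{2H}K\sqrt{\frac tn}
=\epsilon\left(\frac L{K^2}+\frac{2t}{C_1^2m^3K}
+\frac2{C_1K}\sqrt{\frac{tL}{m^3K}}\right)\le\epsilon .
\]
At $u=\hat\alpha_n(x)$, we have $\hat\E_xZ_u\le0$ for every $\pi$, with equality
for some $\hat\pi$. Take $\E_x$ in~\eqref{eq:barrier}, using every $\pi$ for the
upper sign and $\hat\pi$ for the lower sign. This proves~\eqref{eq:bracket}.

\step{Step 2: accuracy at a fixed vector.}
Condition on a Stage 1 sample with $p_o\le2q_o$, and fix $x$ and $\alpha$. Let
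$\mu_o$ be the mean of $X_j\mathbf 1_{\{o_j=o\}}$. Then
$(F\alpha)(x)=\frac Hn\sum_oh(n\mu_o)$.

Each coordinate of $\zeta$ has finite variance, so
\begin{equation}\label{eq:smooth}
|h_o-h|\le Cm^{3/2}/\tau_o\le C\sqrt{m^3nq_o/L}.
\end{equation}
Its characteristic function is supported in $[-1,1]$. Hence, for $X\in[0,1]^m$,
the function $\partial_Xh_o$ has Fourier support in $[-\tau_o/m,\tau_o/m]^m$, and
it is bounded by $1$. Bernstein's inequality~\cite{nikolskii} states that a
partial derivative multiplies the supremum norm of a bounded function with this
Fourier support by at most $\tau_o/m$. Therefore,
\begin{equation}\label{eq:deriv}
|\partial_{X_1}\cdots\partial_{X_k}h_o|\le\tau_o^{k-1}\qquad(k\ge1).
\end{equation}
In particular, $U_o$ is square integrable and the series below converge
absolutely. The factorial moments of a Poisson process and Taylor's formula give
\[
\E U_o=\sum_{k\ge0}\frac{n^k}{k!}\partial_{\mu_o}^kh_o(0)=h_o(n\mu_o).
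\]
For a square-integrable function $U$ of a Poisson process with intensity $\nu$,
we have
$\operatorname{Var}U=\sum_{k\ge1}\frac1{k!}\int(\E\nabla^kU)^2\,d\nu^{\otimes k}$,
where $\nabla^k$ is the iterated difference under adding $k$
points~\cite[Ch.~18]{last}. For $U_o$, this difference replaces $h_o$ by
$\partial_{X_1}\cdots\partial_{X_k}h_o$. Its mean is thus
$\partial_{X_1}\cdots\partial_{X_k}h_o(n\mu_o)$. By~\eqref{eq:deriv} and
$np_o\tau_o^2\le L/8$,
\[
\operatorname{Var}U_o\le\sum_{k\ge1}\frac{(np_o)^k\tau_o^{2(k-1)}}{k!}
\le np_oe^{L/8}\le4K^{1/8}nq_o .
\]
Also, $\E(V_o-h(n\mu_o))^2\le mnp_o$. Together with~\eqref{eq:smooth} and
$m^3\le L$, these bounds give $\E(U_o-V_o)^2\le CK^{1/8}nq_o$. The projection
therefore changes the mean of $U_o-V_o$ by at most
\[
\frac{\E(U_o-V_o)^2}{K^{1/4}\sqrt{nq_o}}\le CK^{-1/8}\sqrt{nq_o}.
\]
Since $\sum_o\sqrt{q_o}\le\sqrt{2K}$, the bias of $y_x(\alpha)$ is at most
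$CH\sqrt{m^3K/(nL)}$.

Now let $t:=K^{1/3}\le n$. The projected terms are independent across $o$. By
Hoeffding's inequality, their sum is within $2K^{1/4}\sqrt{nt}$ of its mean except
with probability $2e^{-t}$. Adding or changing one sample changes $\sum_oV_o$ by
at most $1$. Apply McDiarmid's inequality given the number of samples, and the
Poisson tail bound to that number. This places $\sum_oV_o$ within $C\sqrt{nt}$ of
its mean except with probability $4e^{-t}$. Since $K^{1/2}t\le K/L$, a large
$C_1$ gives
\begin{equation}\label{eq:fixed}
\Pr\big(|y_x(\alpha)-(F\alpha)(x)|>\epsilon\big)\le6e^{-K^{1/3}}.
\end{equation}

\step{Step 3: reuse of the samples.}
We use a description-length argument, as in adaptive data analysis~\cite{dwork}.
Each component moves at most $2L$ times, regardless of $H$. There are thus at most
$N:=\lfloor2L\rfloor|\mx|+1$ rounds. Fix $x$, and condition also on the Stage 2
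samples at all other pairs. The whole trajectory is then determined by the set
of rounds in which $x$ moves. Hence all iterates belong to a set of at most
$(N+1)^{2L+1}$ vectors in $[0,H]^{\mx}$ that does not depend on the Stage 2
samples at $x$. By~\eqref{eq:fixed}, we have
$|y_x(\alpha)-(F\alpha)(x)|\le\epsilon$ at every iterate and every $x$, except
with probability
\[
6|\mx|(N+1)^{2L+1}e^{-K^{1/3}}\le\delta/4 .
\]
The last inequality holds for large $K$ because $\log(|\mx|/\delta)\le K^{1/4}$.

\step{Step 4: the output.}
Suppose that none of the failure events occurs. The inequality
$F\alpha\ge\alpha-\epsilon$ holds initially by~\eqref{eq:bracket}. It is preserved
because $F$ is monotone and a component moves only if
$(F\alpha)(x)>\alpha(x)+2\epsilon$. Moreover, whenever
$y_x(\alpha)>\alpha(x)+3\epsilon$,
\[
\alpha(x)+\epsilon<(F\alpha)(x)-\epsilon\le(F\alpha^+)(x)-\epsilon\le\alpha^+(x).
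\]
The second condition in Stage 3 therefore never prevents a move. At termination,
$y_x(\alpha)\le\alpha(x)+3\epsilon$ for all $x$, so $F\alpha\le\alpha+4\epsilon$.
Thus $\|G(\alpha)\|\le4\epsilon$.
\end{proof}

Solving the three theorems for $n$ gives the sample complexity of FIB.

\begin{cor}
Let $\gamma\ge1/2$, $\delta\le1/20$ and $|\ms|\ge4|\mo||\ma|$. Consider the least
number of simulator calls that guarantees a given accuracy with probability
$1-\delta$ on every POMDP of these sizes.
\begin{itemize}
\item[(a)] Let $|\ma|\ge L^4$. This number is $\Theta(|\ms||\ma|H^2d/\epsilon^2)$
for residual $\epsilon\le c/L^2$, and $\Theta(|\ms||\ma|H^3d/\epsilon^2)$ for
solution error $\epsilon\le cH/L^2$. The constants are universal, and AA-FIB with
retained samples attains both rates.
\item[(b)] Let $|\ma|^3\le L$ and $\log(|\ms||\ma|/\delta)\le|\mo|^{1/4}$. For
sufficiently small residual $\epsilon$, this number is
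$\Theta(|\ms|H^2|\mo|/(\epsilon^2\log|\mo|))$, with constants depending only on
$|\ma|$.
\end{itemize}
\end{cor}

\section{Conclusions and Future Work}

Retaining samples removes the factor $\frac{1+\gamma}{1-\gamma}$ from the residual
bound for simulation-based AA-FIB and makes the iterates converge. With enough
states and actions, the resulting rates are minimax optimal, including their
logarithmic factors. With a bounded number of actions, bias correction attains a
smaller residual, which is again optimal. The latter result concerns sample
complexity for very large observation spaces, and we make no claim about its
running time. Two questions remain open: $(i)$ the exact rate when $|\ma|$ grows
but stays below $L^4$, and $(ii)$ the exact rate of the solution error for bounded
$|\ma|$. In both cases, Theorems~\ref{thm:upper} and~\ref{thm:lower} differ by a
factor $O(\sqrt{L\log L})$.

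\end{document}
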